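Claude

*Autonomous unpublished manuscript*

УДК 519.21

# REVERSIBLE MARKOV SWITCHING OF LINEAR GRADIENT SYSTEMS CAN STABILIZE A SADDLE IF AND ONLY IF THE DIMENSION IS AT LEAST THREE

We study whether stability of the averaged gradient system is necessary for the convergence of the continuous stochastic optimization procedure with Markov switching and constant gain. For bounded real symmetric $2\times2$ matrices switched by an ergodic reversible jump process of bounded intensity, the top Lyapunov exponent is at least the largest eigenvalue of the averaged matrix. This holds at every switching rate, with equality only for commuting matrices. In every dimension $d\ge3$ the inequality fails. For a suitable finite reversible environment and quartic regression function, the procedure converges almost surely, from every initial value, to a nondegenerate saddle of the averaged function with any prescribed number $1\le k\le d-2$ of unstable directions. In dimension five, two states suffice to stabilize a saddle.

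2020 *Mathematics Subject Classification:* 60J25, 37H15, 62L20, 93E15.

**Introduction.** The procedure of Kiefer and Wolfowitz [1] locates the maximum of a regression function by finite differences; its continuous version is treated in [2]. Khimka and Chabanyuk [3] let the regression function depend on a Markov environment. They gave sufficient conditions for convergence under fast switching, the main one being exponential stability of the averaged gradient system. With exact gradients, the same equation is a model of stochastic gradient descent [4].

The converse question is whether a point that attracts the procedure must be a maximum of the averaged function. For a constant gain, it asks whether the Lyapunov exponent $\lambda$ of the switched Hessians is at least the largest eigenvalue $\mu_1$ of their average. For arbitrary matrices, Liouville's formula bounds $\lambda$ from below only by the mean of the eigenvalues (see [5]). Arnold, Crauel and Wihstutz [6] showed that skew-symmetric noise can approach that bound.

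Hessians are symmetric, however, and several results point to $\lambda\ge\mu_1$ in this case. For periodic alternation of two symmetric matrices it is an inequality of Golden–Thompson type [7]. Lemm and Sutter [8] proved a discrete version, up to an error term, under the gap and alignment hypotheses of the avalanche principle. For cooperative systems there are lower bounds by averaged coefficients [9], and the first correction in the fast-switching expansion [10] is nonnegative for symmetric matrices.

In this article we show that for reversible switching the answer depends on the dimension. In the plane the inequality holds with no positivity, hyperbolicity or fast-switching assumption. The proof is a sum-of-squares identity for the moments of a Riccati variable, whose recurrences are a classical tool in one-dimensional localization [11]. From dimension three on the inequality is false. The counterexamples use the fractional-power singularity found by Derrida and Hilhorst [12] for positive $2\times2$ matrices (see also [13]). We show that with two transverse directions this singular term can be negative, despite symmetry and reversibility.

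**1. Problem definition and notation.** Let $x(t)$, $t\ge0$, be a stationary ergodic Markov jump process on $(X,\mathbf X)$ with stationary distribution $\pi$, bounded intensity $q$ and generator
$$Qf(x)=q(x)\int_XP(x,dy)[f(y)-f(x)].$$
When $X$ is finite, the process is assumed irreducible. For complex $f,g\in L^2(\pi)$ put
$$(f,g)=\operatorname{Re}\int f\bar g\,d\pi,\qquad D(f)=-(f,Qf)\ge0 .$$
The operator $Q$ is bounded on $L^2(\pi)$, and $D$ vanishes only on constants. The process is *reversible* if $Q$ is self-adjoint. Every two-state process is reversible.

Put $x_t^\varepsilon=x(t/\varepsilon)$. We consider the procedure of [3] with a constant gain, which a time change makes equal to one:
$$\frac{du}{dt}=\nabla_bC(u,x^\varepsilon_t),\qquad \nabla_bC(u,x)=\Big\{\frac{C(u+b(t)e_i,x)-C(u-b(t)e_i,x)}{2b(t)}\Big\}_{i=1}^d. \tag{1}$$
Here $u\in R^d$, and $b(t)>0$ is continuous. Since the gain does not decay, the limits of interest are points $u_0$ that are critical for every $C(\cdot,x)$. As $b\to0$, the linearization at such a point is
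$$\Phi'(t)=A(x_t^\varepsilon)\Phi(t),\qquad \Phi(0)=I, \tag{2}$$
where $A(x)=C''_{uu}(u_0,x)$.

Throughout, $A$ is a bounded measurable function with values in the real symmetric matrices. The eigenvalues of $\bar A=\int A\,d\pi$ are $\mu_1\ge\dots\ge\mu_d$. By the subadditive ergodic theorem the nonrandom limit
$$\lambda(\varepsilon)=\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|$$
exists almost surely and in mean. We say that switching *stabilizes a saddle* if $\lambda(\varepsilon)<0<\mu_1$. In that case $\mu_d<0$, because $\operatorname{tr}\bar A\le d\,\lambda(\varepsilon)$.

## 2. The convergence of the procedure and the averaged system.

**Theorem 1.** *Let $d=2$ and let the generator satisfy*

*C1: (sector condition) $|(f,Qg)|\le K\sqrt{D(f)D(g)}$ for some $K\ge1$ and all $f,g\in L^2(\pi)$.*

*Then for every $\varepsilon>0$*
$$\lambda(\varepsilon)\ge\frac{\mu_1+\mu_2}{2}+\frac{\mu_1-\mu_2}{2K}. \tag{3}$$
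*In particular:*

*(a) If the process is reversible, then $\lambda(\varepsilon)\ge\mu_1$. Equality holds if and only if the matrices $A(x)$, for $x$ outside a $\pi$-null set, commute.*

*(b) For any process with $n\ge2$ states, (3) holds with $1/K=\sin(\pi/n)$. The order $1/n$ is sharp: for all large $n$ there are $n$-state examples with $\mu_1=-\mu_2>0$ and $\lambda(1)\le c\mu_1/n$, where $c$ is an absolute constant.*

**Theorem 2.** *Let $d=2$, let $X$ be finite and the process reversible. Let each $C(\cdot,x)$ be twice continuously differentiable, and let $b(t)\to0$. Suppose that at a point $u_0$*

*C2: the Hessians $A(x)$, $x\in X$, do not all commute;*

*C3: the averaged Hessian $\bar A$ is not negative definite.*

*Then for every $\varepsilon>0$ and all but countably many initial values, the procedure (1) converges to $u_0$ with probability $0$.*

**Theorem 3.** *Let $d\ge3$, $1\le k\le d-2$ and $\varepsilon>0$. There are a reversible process with $4k+1$ states and symmetric matrices $A(x)$ such that $\bar A$ has $k$ positive and $d-k$ negative eigenvalues, while $\lambda(\varepsilon)<0$. For*
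$$C(u,x)=\tfrac12\langle u,A(x)u\rangle-\tfrac14|u|^4 \tag{4}$$
*and any $b(t)$, the procedure (1) converges exponentially, with probability 1 and from every initial value, to the saddle $u_0=0$ of the averaged regression function.*

**Theorem 4.** *Let $\varepsilon>0$. There are two symmetric $5\times5$ matrices and a two-state process with equal intensities such that $\lambda(\varepsilon)<0<\mu_1$. The last assertion of Theorem 3 holds for them too.*

Subtracting a small multiple of $I$ in Theorem 1(b) shows that irreversible switching can stabilize a planar saddle. By [7], periodic alternation of the two matrices of Theorem 4 with equal sojourn times is unstable for every period.

The stabilization in Theorems 3 and 4 cannot be seen in the mean. For a reversible process the operator $\varepsilon^{-1}Q+A$ is self-adjoint, so the Feynman–Kac formula and Jensen's inequality give $\|E\Phi(t)\|\ge e^{\mu_1t}$.

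We do not settle the case $k=d-1$ for $d\ge3$, or the case of two states for $d=3,4$.

## 3. The properties of the coupled process generator.

Let $d=2$ and identify $R^2$ with $\mathbb C$. Then
$$A(x)u=\tfrac12\operatorname{tr}A(x)\,u+\psi(x)\bar u$$
for a bounded complex function $\psi$. After a rotation of the plane,
$$\int\psi\,d\pi=\mu:=\tfrac12(\mu_1-\mu_2).$$
The scalar part of $A$ contributes $\frac12(\mu_1+\mu_2)$ to the exponent. Hence $\lambda(\varepsilon)=\frac12(\mu_1+\mu_2)+\Lambda$, where $\Lambda$ is the exponent of $u'=\psi(x_t^\varepsilon)\bar u$.

The fundamental solution of this equation is $u\mapsto\alpha_1u+\alpha_2\bar u$, where
$$\alpha_1'=\psi\bar\alpha_2,\qquad\alpha_2'=\psi\bar\alpha_1,\qquad|\alpha_1|^2-|\alpha_2|^2=1 .$$
Its norm lies between $|\alpha_1|$ and $2|\alpha_1|$. The ratio $\zeta=\alpha_2/\bar\alpha_1$ satisfies
$$|\zeta|<1,\qquad\zeta(0)=0,\qquad\zeta'=\psi-\bar\psi\zeta^2,\qquad(\log|\alpha_1|)'=\operatorname{Re}(\bar\psi\zeta). \tag{5}$$

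Let $T$ be an independent exponential time with parameter $s>0$. Define
$$m_k(x)=E[\zeta(T)^k\mid x^\varepsilon_T=x],\qquad\mathcal E(f,g)=s(f,g)-\varepsilon^{-1}(f,Qg),\qquad\mathcal E(f)=\mathcal E(f,f).$$
Then $m_0=1$, $|m_k|\le1$, and $m_k\to0$ in $L^2(\pi)$ as $k\to\infty$, since $|\zeta(T)|<1$. By (5),
$$\Lambda_s:=(\psi,m_1)=sE\log|\alpha_1(T)|\longrightarrow\Lambda\qquad(s\to0). \tag{6}$$

**Lemma 1.** *For $k\ge1$ and bounded measurable $g$,*
$$\mathcal E(m_k,g)=k\,(\psi m_{k-1}-\bar\psi m_{k+1},g). \tag{7}$$

*Proof.* On functions polynomial in $\zeta$, the coupled Markov process $(\zeta(t),x_t^\varepsilon)$ has the generator
$$\mathbf L\varphi=\varepsilon^{-1}Q\varphi+(\psi-\bar\psi\zeta^2)\varphi'_\zeta .$$
Dynkin's formula gives $E(s\varphi-\mathbf L\varphi)(\zeta(T),x^\varepsilon_T)=sE\varphi(0,x(0))$. For $\varphi=\zeta^k\overline{g(x)}$ the right side is zero. Since $x_T^\varepsilon$ has distribution $\pi$, the real part of this equality is (7). □

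**Lemma 2.** *Let C1 hold and put $f_k=m_k/k$ for $k\ge1$. Then*
$$\Lambda_s=\sum_{j\ge1}j\,\big[\mathcal E(f_{2j-1})+2\mathcal E(f_{2j})+\mathcal E(f_{2j+1})\big], \tag{8}$$
$$\mu-s(m_1,1)=\sum_{j\ge1}2j\,\big[\mathcal E(f_{2j-1},f_{2j})+\mathcal E(f_{2j+1},f_{2j})\big], \tag{9}$$
*and both series converge absolutely.*

*Proof.* Put $J_k=(\psi m_{k-1},m_k)$. Since $(\bar\psi m_{k+1},m_k)=J_{k+1}$, equation (7) with $g=m_k$ gives
$$k\,\mathcal E(f_k)=J_k-J_{k+1}.$$
We have $J_1=\Lambda_s$ and $J_k\to0$. Hence $\Lambda_s=\sum_kk\,\mathcal E(f_k)$, which is (8).

Put $H_k=\int|m_k|^2\operatorname{Re}\psi\,d\pi$ and take $g=m_{k-1}+m_{k+1}$ in (7). The mixed terms cancel, because $(\psi m_{k-1},m_{k+1})=(\bar\psi m_{k+1},m_{k-1})$. Therefore
$$\mathcal E(f_k,m_{k-1}+m_{k+1})=H_{k-1}-H_{k+1}.$$
Sum over odd $k$, using $H_0=\mu$, $H_k\to0$ and $\mathcal E(f_1,m_0)=s(m_1,1)$. This gives (9). Its absolute convergence follows from (8), since C1 implies
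$$2|\mathcal E(f,g)|\le K\,[\mathcal E(f)+\mathcal E(g)]. \tag{10}$$
□

The next lemma is Furstenberg's argument with maximal atoms [14].

**Lemma 3.** *Let $d=2$, let $X$ be finite and let C2 hold. Then $t^{-1}E_x\log|\Phi(t)v|\to\lambda(\varepsilon)$ for every initial state $x$ and every unit vector $v$.*

*Proof.* By the Oseledets theorem, almost surely $t^{-1}\log|\Phi(t)v|\to\lambda(\varepsilon)$ for all $v\neq0$ outside at most one random line. Let $p(x,\ell)$ be the probability, starting from $x$, that $\ell$ is this line. By bounded convergence it suffices to prove $p\equiv0$.

Suppose otherwise. Since $\sum_\ell p(x,\ell)\le1$, the function $p$ attains its maximum on a finite set $F$. The Markov property gives $p(x,\ell)=E_xp(x_t^\varepsilon,\Phi(t)\ell)$. So a pair started in $F$ lies in $F$ almost surely at each time.

Let $(x,\ell)\in F$. Paths without jumps show that $(x,e^{tA(x)}\ell)\in F$ for all $t\geq0$. As $F$ is finite, $\ell$ is an eigenline of $A(x)$. Paths with a single jump $x\to y$ then show that $(y,e^{tA(y)}\ell)\in F$ for almost all $t\in(0,1)$, and hence $(y,\ell)\in F$. By irreducibility, $\ell$ is an eigenline of every $A(y)$. Symmetric $2\times2$ matrices with a common eigenline commute, which contradicts C2. □

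## 4. The properties of a random matrix product.

For independent identically distributed matrices $U_i$ with $E\log^+\|U_1\|<\infty$, the *exponent* is
$$\inf_n n^{-1}E\log\|U_n\cdots U_1\|\in[-\infty,\infty).$$
It equals both the limit of these means and the almost sure limit of $n^{-1}\log\|U_n\cdots U_1\|$.

Fix $\kappa=9/10$. Put $h(y)=y^\kappa$ for $y\ge0$ and $h(y)=|y|^\kappa\cos\pi\kappa$ for $y<0$. Integration by parts and Euler's integrals give
$$\int_0^\infty\log|1+ry|\;\kappa r^{-1-\kappa}dr=\frac{\pi}{\sin\pi\kappa}\,h(y), \tag{11}$$
where the integral converges absolutely. Let $v_0,v_1,v_2\in R^2$ be unit vectors at mutual angles of $120^\circ$. Since $2^{1/10}>1.07$ and $\cos(\pi/10)>0.95$,
$$\sum_{i,j}h(\langle v_i,v_j\rangle)=3\big(1-2^{1/10}\cos(\pi/10)\big)<0. \tag{12}$$
For vectors on a line such a sum is never negative. This is why two transverse directions are needed.

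**Lemma 4.** *For small $\delta>0$ put $\eta=\delta^{1/10}$ and consider the $3\times3$ matrices*
$$G_i=\begin{pmatrix}1&\delta\xi_i^{\mathsf T}\\ \delta\xi_i&N_i\end{pmatrix},\qquad D_i=\operatorname{diag}(1,\rho_i,\rho_i).$$
*Here $(\xi_i,N_i)$ and $\rho_i\ge0$ are two independent sequences, each independent and identically distributed, with laws depending on $\delta$. Suppose that*

*(i) $\|N_i\|\le B$, with $B$ independent of $\delta$;*

*(ii) $P(\rho_i>r)\le\eta r^{-\kappa}$ for $r>0$, with equality for $r\ge1$;*

*(iii) $\xi_i\to\xi_i^0$ in $L^1$ as $\delta\to0$, and $H:=Eh(\langle\xi^0_1,\xi^0_2\rangle)<0$.*

*Then there is $c>0$ such that the exponent $\gamma$ of the sequence $G_iD_i$ satisfies $\gamma\le-c\,\delta^{19/10}$ for all small $\delta$.*

*Proof.* Put $W_n=D_nG_{n-1}D_{n-1}\cdots G_1D_1$, so that $\gamma\le\limsup n^{-1}E\log\|W_n\|$. In this proof $\xi_0$ and $\xi_n$ denote arbitrary vectors of length at most one. Let
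$$Z=\big\langle(1,\delta\xi_n),\,W_n(1,\delta\xi_0)\big\rangle .$$
Then $\|W_n\|\le c_\delta\sup_{\xi_0,\xi_n}|Z|$, with $c_\delta$ independent of $n$.

*A deterministic bound.* Split each $D_i$ into its two diagonal blocks and expand the product. We obtain
$$Z=\sum_{\mathcal F}\prod_{I\in\mathcal F}y_I,\qquad y_{[i,j]}=\delta^2\rho_i\cdots\rho_j\,\langle\xi_j,N_{j-1}\cdots N_i\,\xi_{i-1}\rangle .$$
Here $\mathcal F$ runs over all families of pairwise disjoint, non-adjacent intervals in $\{1,\dots,n\}$, including the empty family. We have
$$|y_{[i,j]}|\le w_{[i,j]}:=\delta^2B^{j-i}\rho_i\cdots\rho_j\,|\xi_{i-1}||\xi_j|,$$
where $|\xi_0|$ and $|\xi_n|$ are replaced by 1. For one-point intervals $y_i=r_iY_i$, with $r_i=\delta^2\rho_i$ and $Y_i=\langle\xi_i,\xi_{i-1}\rangle$.

Fix $\beta\in(0,1)$. Call a site $i$ *large* if $r_i>\beta$. Call it *good* if $1<i<n$, $i$ is large and $i-1$ is not. Good sites are never adjacent. Call an interval *ordinary* unless it consists of a single good site. Let $n(I)$ be the number of good sites lying in $I$ or adjacent to it.

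Fix the ordinary intervals of $\mathcal F$. Each good site that is neither in nor adjacent to them may be included or omitted independently, and so contributes the factor $1+y_i$. For each of the other good sites we insert the factor $\beta^{-1}\max(|1+y_i|,\beta)\ge1$. We then drop all restrictions on the family of ordinary intervals. This gives, uniformly in $\xi_0,\xi_n$,
$$\log|Z|\le\sum_{i\ \rm good}\log\max(|1+y_i|,\beta)+\sum_{I\ \rm ordinary}\log\big(1+\beta^{-n(I)}w_I\big). \tag{13}$$

Put $\theta=\eta\delta^{2\kappa}=\delta^{19/10}$ and assume $\delta^2\le\beta$. By (ii), $P(r_i>r)\le\theta r^{-\kappa}$, with equality for $r\ge\beta$. We estimate the mean of (13) per site. The intervals $\{1\}$ and $\{n\}$ contribute an amount bounded in $n$ and can be ignored.

*Good sites.* By independence their contribution is $\theta(1-\theta\beta^{-\kappa})\,EF_\beta(Y_2)$, where
$$F_\beta(y)=\int_\beta^\infty\log\max(|1+ry|,\beta)\;\kappa r^{-1-\kappa}dr .$$
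The function $F_\beta$ is continuous. Since $|\log\max(t,\beta)|\le|\log t|$, we have $|F_\beta(y)|\le\mathrm{const}\,|y|^\kappa$ uniformly in $\beta$. By (iii), $EF_\beta(Y_2)\to EF_\beta(Y^0)$ as $\delta\to0$, where $Y^0=\langle\xi_1^0,\xi_2^0\rangle$. By (11) and dominated convergence, $EF_\beta(Y^0)\to\pi H/\sin\pi\kappa$ as $\beta\to0$.

*Ordinary one-point intervals.* If no neighbour of such a site $i$ is large, then $n(\{i\})=0$ and $r_i\le\beta$. This case contributes at most
$$(E|\xi_1|)^2E[r_i;\,r_i\le\beta]\le10\,(E|\xi_1|)^2\,\theta\beta^{1/10}.$$
A large neighbour occurs with probability at most $2\theta\beta^{-\kappa}$, independently of $w_{\{i\}}$. Also $E\log(1+\beta^{-2}w_{\{i\}})=O_\beta(\theta)$, by the tail bound and (11). So this case contributes $O_\beta(\theta^2)$.

*Longer intervals.* Let $p=7/8<\kappa$. By (ii), $E\rho_i^p\le\frac{\kappa}{\kappa-p}\eta^{p/\kappa}$. Use $\log(1+t)\le t^p/p$, and $n(I)\le l+2$ for an interval of length $l$. For small $\delta$, the intervals of length $l\ge2$ with a given left end contribute at most
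$$\sum_{l\ge2}c_\beta^{\,l}\,\delta^{2p}\eta^{lp/\kappa}=O_\beta(\delta^{35/18})=o(\theta).$$

Together these estimates give
$$\limsup_{\delta\to0}\gamma/\theta\le EF_\beta(Y^0)+10\,(E|\xi^0_1|)^2\beta^{1/10}.$$
As $\beta\to0$ the right side tends to $\pi H/\sin\pi\kappa<0$. □

**Lemma 5.** *Let $X$ be finite and $\varepsilon=1$. Let the matrices $A(x)$ depend on a parameter $M$, with eigenvalues bounded above uniformly in $M$. Suppose that $e^{tA(x)}$ converges as $M\to\infty$ for all $x$ and $t>0$. Cut the path of $x(t)$ into cycles at its entrances into a fixed state. Let $\bar\tau$ be the mean cycle length, and let $\gamma_\infty$ be the exponent of the limits of the cycle propagators of (2). Then*
$$\limsup_{M\to\infty}\lambda(1)\le\gamma_\infty/\bar\tau .$$

*Proof.* The cycle propagators $U_i$ are independent and identically distributed. By the law of large numbers their exponent is $\bar\tau\lambda(1)$. Hence $\bar\tau\lambda(1)\le n^{-1}E\log\|U_n\cdots U_1\|$ for every $n$. Uniformly in $M$, the logarithm is at most a constant times the duration of $n$ cycles. Apply Fatou's lemma as $M\to\infty$ and take the infimum over $n$. □

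## 5. Proof of the theorems.

*Proof of Theorem 1.* By (8), (9) and (10), $\mu-s\le K\Lambda_s$. Letting $s\to0$ and using (6), we get $\Lambda\ge\mu/K$, which is (3).

(a) In the reversible case C1 holds with $K=1$ by the Cauchy–Schwarz inequality, so $\lambda(\varepsilon)\ge\mu_1$. Commuting matrices are simultaneously diagonalizable, and the ergodic theorem then gives equality.

For the converse, note that $\mathcal E$ is now symmetric. Subtracting (9) from (8) gives
$$\Lambda_s-\mu+s(m_1,1)=\sum_{j\ge1}j\,\big[\mathcal E(f_{2j}-f_{2j-1})+\mathcal E(f_{2j}-f_{2j+1})\big].$$
Suppose $\Lambda=\mu$. Then $\mathcal E(f_k-f_{k+1})\to0$ as $s\to0$, for every $k$. By (8), $\mathcal E(f_k)\le\sup|\psi|/k$. The triangle inequality for $\mathcal E^{1/2}$, with $k$ arbitrarily large, gives $\mathcal E(m_1)\to0$ and $\mathcal E(m_2)\to0$.

Let $m$ be a weak limit point of $m_2$ in $L^2(\pi)$ as $s\to0$. By lower semicontinuity $D(m)=0$, so $m$ is constant. Passing to the limit in (7) with $k=1$, we get $\psi=m\bar\psi$ almost everywhere. Thus the values of $\psi$ lie on one real line through the origin, and the matrices commute.

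(b) The stationary flow $\pi(x)q(x)P(x,y)$, $x\ne y$, is a nonnegative combination of unit flows along simple directed cycles of lengths $2\le l\le n$. Accordingly, $-(f,Qg)$ is a nonnegative combination of the forms
$$\operatorname{Re}\sum_{i\bmod l}f(x_i)\,\overline{g(x_i)-g(x_{i+1})}.$$
The discrete Fourier transform diagonalizes such a form. Its nonzero eigenvalues $z=1-e^{2\pi ij/l}$ satisfy
$$|z|=\frac{\operatorname{Re}z}{\sin(\pi j/l)}\le\frac{\operatorname{Re}z}{\sin(\pi/n)}.$$
The Cauchy–Schwarz inequality over frequencies and cycles gives C1 with $K=1/\sin(\pi/n)$.

For sharpness, put $z(\phi)=1+e^{i\phi}$ and $\sigma=\sqrt{1+|z|^2}$, and define
$$S(\phi)u=\sigma u+z\bar u,\qquad A(\phi)u=-\frac{z'}{2\sigma}\,\bar u .$$
The matrix $S$ is positive definite, $A$ is symmetric and traceless, and $AS+SA=-S'$. Let the environment move on the $n$ points $2\pi j/n$ of the circle by jumps $\phi\to\phi+2\pi/n$ of intensity $n/2\pi$.

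The function $V(u,\phi)=\frac12\log\langle u,S(\phi)u\rangle$ differs from $\log|u|$ by a bounded amount. The generator of the pair $(u,\phi)$ maps it to
$$-V'_\phi+\frac n{2\pi}\big[V(u,\phi+2\pi/n)-V(u,\phi)\big]=O(1/n),$$
uniformly in $u\ne0$ and $\phi$. The associated martingale has bounded jumps of bounded intensity, so it is $o(t)$ almost surely. Hence $\lambda(1)\le\mathrm{const}/n$. On the other hand, as $n\to\infty$,
$$\mu_1=-\mu_2\longrightarrow\frac1{4\pi}\Big|\int_0^{2\pi}\frac{\cos\phi\,d\phi}{\sqrt{3+2\cos\phi}}\Big|>0 .$$
□

*Proof of Theorem 2.* By C2, C3 and Theorem 1(a), $\lambda(\varepsilon)>\mu_1\ge0$. By Lemma 3 and compactness of the circle, there is a measurable function $T(x,v)\ge1$ with finitely many values such that
$$E_x\log|\Phi(T(x,v))v|>2\qquad\text{for all }x\text{ and }|v|=1 .$$
By Gronwall's inequality there is $\iota>0$ such that adding any $R(t)$ with $\|R(t)\|\le\iota$ to the matrix in (2) changes this logarithm by at most 1 on every path.

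Each entry of the Jacobian of $\nabla_bC(\cdot,x)$ is an average of the corresponding second derivative of $C$ over a segment of length $2b(t)$. So there are $t_0$ and an open ball $\mathcal B$ centred at $u_0$ such that this Jacobian is within $\iota$ of $A(x)$ on $\mathcal B$ for $t\ge t_0$.

Let $u$ and $\tilde u$ solve (1) with distinct initial values and the same environment. Fix an integer $t_1\ge t_0$, and work on the event that both solutions lie in $\mathcal B$ at time $t_1$. Let $\tau$ be the first later time when one of them leaves $\mathcal B$. On $[t_1,\tau)$ the nonzero difference $\Delta=u-\tilde u$ satisfies
$$\Delta'=(A(x^\varepsilon_t)+R(t))\Delta,$$
with $R$ adapted and $\|R\|\le\iota$. Continue $\Delta$ after $\tau$ by this equation with $R=0$.

Define the stopping times $t_{j+1}=t_j+T\big(x^\varepsilon_{t_j},\Delta(t_j)/|\Delta(t_j)|\big)$. The increments of $\log|\Delta(t_j)|$ are bounded and have conditional means at least 1. The martingale law of large numbers gives $|\Delta(t_j)|\to\infty$. Hence $\tau<\infty$ almost surely.

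Since $t_1$ is arbitrary, the probability that both solutions converge to $u_0$ is zero. The convergence events of distinct initial values are thus pairwise disjoint up to null sets. At most countably many of them have positive probability. □

*Proof of Theorem 3.* We may assume $\varepsilon=1$, since $Q$ can be replaced by $\varepsilon Q$. We may also assume $d=k+2$, since further coordinates can be added with $A(x)=-I$ on them. Write $R^d=R^k\oplus R^2$, and let $\Pi$ and $\Pi^\perp$ be the two projections.

The states are $o$, $(l,*)$ and $(l,j)$, where $1\le l\le k$ and $0\le j\le2$. Join $(l,j)$ to $o$ by an edge of weight $1-\eta$, and to $(l,*)$ by an edge of weight $\eta=\delta^{1/10}$. Let $x(t)$ be the random walk on this weighted graph with $q\equiv1$. It is reversible. Put
$$A(o)=-M\Pi^\perp,\qquad A(l,*)=\kappa^{-1}\Pi^\perp,\qquad A(l,j)=\delta\,(e_lv_j^{\mathsf T}+v_je_l^{\mathsf T}).$$
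Since $v_0+v_1+v_2=0$,
$$\bar A=-\tfrac12\big((1-\eta)M-\eta/\kappa\big)\Pi^\perp. \tag{14}$$

Apply Lemma 5 to the cycles at $o$. In the limit $M\to\infty$ a visit to $o$ acts as $\Pi$. An excursion from $o$ involves a single, uniformly distributed index $l$. Compressed to $R^k$, its propagator multiplies $e_l$ by a random number $Z$ and fixes the other basis vectors. The law of $Z$ depends neither on $l$ nor on $k$. Therefore $\gamma_\infty=k^{-1}E\log|Z|$, and it suffices to prove $\gamma_\infty<0$ for $k=1$.

For $k=1$ the chain alternates between the set $\{o,(1,*)\}$ and the three states $(1,j)$, and the successive choices are independent. Below, $\tau$ denotes a standard exponential sojourn time.

In the limit, a stay in $\{o,(1,*)\}$ produces $D_i$, with $\rho_i=e^{\tau/\kappa}$ with probability $\eta$ and $\rho_i=0$ otherwise. So condition (ii) of Lemma 4 holds. A stay in $(1,j)$ produces $\cosh(\delta\tau)\,G_i$, with
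$$\xi_i=\frac{\tanh\delta\tau}{\delta}\,v_j,\qquad N_i=v_jv_j^{\mathsf T}+\frac{I-v_jv_j^{\mathsf T}}{\cosh\delta\tau}.$$
Condition (i) holds with $B=1$. Condition (iii) holds with $\xi_i^0=\tau v_j$, because by (12)
$$H=\tfrac19(E\tau^\kappa)^2\sum_{i,j}h(\langle v_i,v_j\rangle)<0 .$$
The exponent per pair of steps is therefore
$$\gamma+E\log\cosh\delta\tau\le-c\,\delta^{19/10}+\delta^2,$$
which is negative for small $\delta$. The number of pairs in a cycle has finite mean, so $\gamma_\infty<0$.

Fix such a $\delta$. Then fix $M$ so large that $\lambda(1)<0$ and the coefficient of $\Pi^\perp$ in (14) is negative. Adding a small positive multiple of $I$ to every $A(x)$ gives the required signature and keeps $\lambda(1)<0$.

For the function (4), direct calculation gives $\nabla_bC(u,x)=A(x)u-(|u|^2+b^2(t))u$. The solution of (1) therefore exists for all $t$ and equals
$$u(t)=\exp\Big(-\int_0^t\big(|u(r)|^2+b^2(r)\big)dr\Big)\Phi(t)u(0).$$
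Hence $|u(t)|\le\|\Phi(t)\|\,|u(0)|$, which tends to zero exponentially with probability 1. □

*Proof of Theorem 4.* Again let $\varepsilon=1$ and $q\equiv1$. The three directions $v_j$ will now be selected by the length of a single sojourn.

*Choice of $\xi^0$.* For large $R$ put $\nu_0=0$, $\nu_1=R^2$, $\nu_2=R^4$, and
$$z_j=(1+\kappa\nu_j)^{1/\kappa}v_j,\qquad\xi^0(t)=\sum_{j=0}^2e^{-\nu_jt}z_j .$$
The measure $|e^{-\nu_jt}z_j|^\kappa e^{-t}dt$ is the exponential law with parameter $1+\kappa\nu_j$. As $R\to\infty$, it gives mass tending to 1 to the interval $I_j$, where
$$I_0=(R^{-1},\infty),\qquad I_1=(R^{-3},R^{-1}],\qquad I_2=(0,R^{-3}].$$
Let $\tilde\xi(t)=e^{-\nu_jt}z_j$ for $t\in I_j$. By subadditivity of $|\cdot|^\kappa$, we have $E|\xi^0(\tau)-\tilde\xi(\tau)|^\kappa\to0$, and the $\kappa$-th moments of both vectors are at most 3. Moreover $|h(y)-h(y')|\le2|y-y'|^\kappa$. So, for independent standard exponential times $\tau,\tau'$,
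$$H=Eh(\langle\xi^0(\tau),\xi^0(\tau')\rangle)=Eh(\langle\tilde\xi(\tau),\tilde\xi(\tau')\rangle)+o(1)\longrightarrow\sum_{i,j}h(\langle v_i,v_j\rangle).$$
By (12) we can fix $R$ with $H<0$.

*The two matrices.* Put $\omega=\eta^{1/(2\kappa)}$ and define vectors in $R^3$ by
$$p_0=(1,\delta\omega z_0),\qquad p_1=(\delta,\omega z_1),\qquad p_2=(\delta,\omega z_2).$$
Let $\chi$ be the largest eigenvalue of
$$\sum_jp_jp_j^{\mathsf T}=\begin{pmatrix}1+2\delta^2&O(\delta\omega)\\O(\delta\omega)&O(\omega^2)\end{pmatrix},$$
and let $w$ be a corresponding unit eigenvector. Then $\chi\ge1+2\delta^2$, and the last two coordinates of $w$ are $O(\delta\omega)$.

The Gram matrix $\Gamma$ of the $p_j$ also has largest eigenvalue $\chi$. Hence $I-\Gamma/\chi$ is positive semidefinite of rank at most two, so it is the Gram matrix of some $p_0',p_1',p_2'\in R^2$. The vectors $g_j=(p_j/\sqrt\chi,\,p_j')\in R^5$ are orthonormal. Put
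$$A(1)=-\sum_j\nu_jg_jg_j^{\mathsf T}-M\Big(I-\sum_jg_jg_j^{\mathsf T}\Big),\qquad A(2)=\operatorname{diag}(0,\kappa^{-1},\kappa^{-1},-M,-M).$$

*The averaged matrix.* The unit vector $\tilde w=(w,0,0)$ satisfies $\sum_j\langle\tilde w,g_j\rangle^2=1$, so it lies in the span of the $g_j$. For $j=1,2$ we have $\langle w,p_j\rangle=O(\delta)$. Thus $\langle\tilde w,A(1)\tilde w\rangle=O(\delta^2)$, while $\langle\tilde w,A(2)\tilde w\rangle\ge0$. Consequently
$$\mu_1\ge-c_1\delta^2, \tag{15}$$
with $c_1$ independent of $M$ and of small $\delta$.

*The exponent.* As $M\to\infty$, the matrix $e^{\tau'A(2)}$ tends to $\operatorname{diag}(1,e^{\tau'/\kappa},e^{\tau'/\kappa},0,0)$. So only the upper left $3\times3$ block of the limit of $e^{\tau A(1)}$ affects $\gamma_\infty$. This block is
$$\chi^{-1}\sum_je^{-\nu_j\tau}p_jp_j^{\mathsf T}=\frac{\chi_\tau}\chi\,\Omega G_i\Omega,\qquad\Omega=\operatorname{diag}(1,\omega,\omega).$$
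Here $\chi_\tau=1+\delta^2(e^{-\nu_1\tau}+e^{-\nu_2\tau})\le\chi$, and $G_i$ has the form of Lemma 4 with
$$\xi_i=\frac{\xi^0(\tau)}{\chi_\tau},\qquad N_i=\frac1{\chi_\tau}\Big(\delta^2z_0z_0^{\mathsf T}+\sum_{j=1}^2e^{-\nu_j\tau}z_jz_j^{\mathsf T}\Big).$$
Absorbing the factors $\Omega$ into the neighbouring diagonal matrices gives $D_i$ with $\rho_i=\omega^2e^{\tau'/\kappa}$. Then $P(\rho_i>r)=\min(1,\eta r^{-\kappa})$.

All conditions of Lemma 4 hold, so $\gamma_\infty\le-c\,\delta^{19/10}$. Lemma 5, with $\bar\tau=2$, gives $\lambda(1)\le-c\,\delta^{19/10}/3$ for large $M$. For small $\delta$, comparison with (15) yields $\lambda(1)<\mu_1$. Adding the same suitable multiple of $I$ to both matrices gives $\lambda(1)<0<\mu_1$. The assertion about the procedure follows as in Theorem 3. □

## REFERENCES

1. Kiefer J., Wolfowitz J. *Stochastic estimation of the maximum of a regression function*// Ann. Math. Statist. – 1952. – V.23. – P. 462–466.
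2. Nevelson M.B., Khasminskii R.Z. Stochastic Approximation and Recursive Estimation. – Nauka, Moscow, 1972.
3. Khimka U.T., Chabanyuk Ya.M. *Stochastic optimization procedure convergence with Markov switching in the averaging scheme*// Mat. Stud. – 2010. – V.34. – P. 101–105.
4. Latz J. *Analysis of stochastic gradient descent in continuous time*// Stat. Comput. – 2021. – V.31. – Art. 39.
5. Benaïm M., Strickler É. *Random switching between vector fields having a common zero*// Ann. Appl. Probab. – 2019. – V.29. – P. 326–375.
6. Arnold L., Crauel H., Wihstutz V. *Stabilization of linear systems by noise*// SIAM J. Control Optim. – 1983. – V.21. – P. 451–461.
7. Cohen J.E., Friedland S., Kato T., Kelly F.P. *Eigenvalue inequalities for products of matrix exponentials*// Linear Algebra Appl. – 1982. – V.45. – P. 55–95.
8. Lemm M., Sutter D. *Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities*// arXiv:2001.09115.
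9. Mierczyński J. *Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs*// Proc. Amer. Math. Soc. – 2015. – V.143. – P. 1127–1135.
10. Monmarché P., Strickler É. *Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency*// arXiv:2309.16464.
11. Lifshits I.M., Gredeskul S.A., Pastur L.A. Introduction to the Theory of Disordered Systems. – Wiley, New York, 1988.
12. Derrida B., Hilhorst H.J. *Singular behaviour of certain infinite products of random 2×2 matrices*// J. Phys. A. – 1983. – V.16. – P. 2641–2654.
13. Genovese G., Giacomin G., Greenblatt R.L. *Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices*// Comm. Math. Phys. – 2017. – V.351. – P. 923–958.
14. Furstenberg H. *Noncommuting random products*// Trans. Amer. Math. Soc. – 1963. – V.108. – P. 377–428.
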